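\documentclass{article}

\usepackage[margin=28mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\diff}{\mathrm{d}}
\newcommand{\Real}{\mathbb{R}}

\title{Finite-Dimensional Approximation via Minima of Cones:\\ A Short Proof for Weight Functions on Point Clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Filtration learning adapts persistent homology to a task by assigning a learned weight to each point of a point cloud.
In support of this method, Nishikawa, Ike, and Yamanishi proved that every continuous weight function is close, in mean square, to a continuous function of the point and of finitely many features of the cloud.
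In this paper, we give a half-page proof of their theorem.
The features are the values of the weight function on a grid, and the weight is recovered as a minimum of cones.
The proof needs only the basic properties of compact sets, and it constructs neither a basis nor a partition of unity.
Additionally, it bounds the error at every point.
\end{abstract}

\section{Introduction}

Point clouds arise in the study of shapes, proteins, and materials, where holes and cavities often carry useful information.
Persistent homology detects such structures by growing a ball around each point.
What it detects depends on when each ball starts to grow, that is, on the \emph{weight} $f(X,x)$ given to the point $x$ in the cloud $X$.

\citet{nishikawa} proposed to learn this weight from data; see also \citet[\S5.1.3]{survey}.
Their architecture is motivated by a scheme with two stages:
\begin{itemize}
    \item[(i)] encode the cloud $X$ as a vector $\psi_1(X)\in\Real^K$;
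    \item[(ii)] decode the weight from this vector and the point $x$ by a map $\psi_2$.
\end{itemize}
Their main theorem \citep[Theorem~4.1]{nishikawa} says that the scheme approximates every continuous $f$.
Its proof passes through four lemmas, projects a compact family in $L^2$ onto a finite-dimensional subspace, and finally replaces an orthonormal basis by continuous functions.
In this paper, we show that a direct formula for each of (i) and (ii) makes most of this work unnecessary.

\subsection{Contributions}

For (i), we record the values of $f(X,\cdot)$ on a grid.
For (ii), we place a steep cone at each recorded value and take the lowest cone.
A single inequality then controls the error from both sides.

The paper contributes the following:
\begin{enumerate}
    \item We prove the approximation theorem under its original hypotheses, with a uniform error bound.
    The only preparation is one short lemma, and we invoke no approximation or extension theorem.
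    \item The decoder is explicit and depends on $f$ and the tolerance only through a slope and a grid.
    It can be chosen to be exactly a ReLU network.
\end{enumerate}

\subsection{Related work}

Approximation theorems for functions of a point cloud accompany DeepSets~\citep{zaheer} and PointNet~\citep{qi}.
The space of clouds of bounded size goes back to \citet{borsuk}, and its description as a continuous image of a Cartesian power is standard.
We use this description in place of the inductive compactness argument of \citet{nishikawa}.

Regarding functions of two variables, \citet{dieudonne} showed that sums of products of continuous functions are uniformly dense in the continuous functions on a product of compact Hausdorff spaces.
The uniform version of the theorem therefore follows from classical results, and we do not claim it as a new statement.
The usual proofs use the Stone--Weierstrass theorem or a partition of unity.
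The latter argument appears, for example, in \citet[\S3.1]{oliveira}, who credit W.~Johnson for pointing it out to them.
It is the simplest earlier self-contained route that we know of, and we compare it with ours in \S\ref{sec:comparison}.

Our ingredients are also classical.
Encoding a function by its samples is common in operator learning~\citep{chen}.
The minimum of cones is the Lipschitz extension formula of \citet{mcshane} and \citet{whitney}.
Closest to our use of it, \citet{petrakis} applies a formula of this kind to approximate a single uniformly continuous function on a totally bounded space.
The inequality in Lemma~\ref{lem:slope} is a familiar form of uniform continuity, and we obtain it by the increasing open cover used in the textbook proof of Dini's theorem.
What we add is the observation that one slope and one grid serve all clouds at once, so that the formula is already the required decoder.

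Another approach is to embed the space of clouds in a Euclidean space, as in \citet{kovalev}, and apply the Tietze extension theorem.
This even represents $f$ exactly, but it rests on two results that are harder than the proof given here.

\section{Background}

\paragraph{Space of Point Clouds}
Fix $m,N\in\mathbb N$, put $I\coloneqq[0,1]^m$, and let $\mathcal X$ be the set of subsets of $I$ with at most $N$ points.
Its topology is given by the Hausdorff distance
\[
    d_H(X,Y)\coloneqq\max\Bigl\{\max_{p\in X}\min_{q\in Y}\|p-q\|,\ \max_{q\in Y}\min_{p\in X}\|p-q\|\Bigr\}.
\]
We regard the empty cloud as an isolated point; the proof works equally well if it is excluded.
We write $(a,x)\in\Real^{K+m}$ for the concatenation of $a\in\Real^K$ and $x\in\Real^m$.

\paragraph{Compactness}
We use only the following facts.
A closed cube is compact.
Continuous images, finite unions, and finite products of compact sets are compact.
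If an increasing sequence of open sets covers a compact space, then one of them is the whole space, namely the largest member of a finite subcover.

\section{Proposed Construction}

In this section, we define the two maps.
Given a slope $L>0$ and points $z_1,\dots,z_K\in I$, we set
\begin{equation}\label{eq:maps}
    \psi_1(X)\coloneqq\bigl(f(X,z_1),\dots,f(X,z_K)\bigr),
    \qquad
    \psi_2(a,x)\coloneqq\min_{1\le k\le K}\bigl(a_k+L\|x-z_k\|\bigr).
\end{equation}
For $\psi_2(\psi_1(X),x)$ to be close to $f(X,x)$, two conditions are needed:
\begin{enumerate}
    \item No term in the minimum is much smaller than $f(X,x)$.\label{cond:lower}
    \item Some term in the minimum is not much larger than $f(X,x)$.\label{cond:upper}
\end{enumerate}
We meet condition~\ref{cond:lower} by taking $L$ large.
Once $L$ is fixed, we meet condition~\ref{cond:upper} by taking the points $z_k$ to form a fine grid.

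\section{Approximation Ability of the Construction}\label{sec:main}

The following theorem contains Theorem~4.1 of \citet{nishikawa}, which is the bound on the leftmost quantity in \eqref{eq:main}.
Appendix~\ref{sec:proof} gives the complete proof.

\begin{theorem}\label{thm:main}
For every continuous $f\colon\mathcal X\times I\to\Real$ and every $\epsilon>0$, one can find $K\in\mathbb N$ and continuous maps $\psi_1\colon\mathcal X\to\Real^K$ and $\psi_2\colon\Real^{K+m}\to\Real$, of the form \eqref{eq:maps}, for which
\begin{equation}\label{eq:main}
    \sup_{X\in\mathcal X}\int_I\bigl(f(X,x)-\psi_2(\psi_1(X),x)\bigr)^2\diff x
    \le
    \sup_{X\in\mathcal X,\ x\in I}\bigl(f(X,x)-\psi_2(\psi_1(X),x)\bigr)^2
    <\epsilon.
\end{equation}
\end{theorem}

\begin{remark}
The proof works for any norm on $\Real^m$.
With the $\ell^1$ norm, $\psi_2$ is a ReLU network, because $\sigma(s)\coloneqq\max\{s,0\}$ satisfies $s=\sigma(s)-\sigma(-s)$, $|s|=\sigma(s)+\sigma(-s)$, and $\min\{s,t\}=t-\sigma(t-s)$.
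\end{remark}

\section{Comparison with Existing Proofs}\label{sec:comparison}

\paragraph{Baselines.}
We compare our proof with the original one and with the partition-of-unity argument.
The latter takes a scale $\delta$ from uniform continuity and chooses a finite $\delta$-net $\{z_k\}$.
It then constructs continuous functions $h_k\ge0$ that sum to one on $I$ and vanish outside the $\delta$-balls around the $z_k$, and it estimates $f(X,x)-\sum_k h_k(x)f(X,z_k)$.
One can also run it with the roles of $X$ and $x$ exchanged.

\begin{table}[ht]
\centering
\caption{What each proof needs besides the compactness of $\mathcal X$ and a finite net.}
\label{table:comparison}
\vspace{2mm}
\small
\begin{tabular}{llll}
\toprule
 & Original & Partition of unity & Ours\\
\midrule
Control of $f$ & continuity of $\mathcal X\to L^2(I)$ & Heine--Cantor theorem & one increasing cover\\
Auxiliary functions & orthonormal basis & subordinate partition & none\\
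Continuity on $\Real^{K+m}$ & density theorem in $L^2$ & define the $h_k$ off the cube & immediate\\
Error estimate & projection, Cauchy--Schwarz & weighted average & term by term\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Results.}
Table~\ref{table:comparison} lists the steps.
Firstly, compared with the original proof, all the Hilbert space and measure theory disappears, apart from integrating a pointwise bound at the end.
Secondly, compared with the partition-of-unity argument, which is itself short, we save two steps.
There are no functions $h_k$ to construct and check, since the term $L\|x-z_k\|$ already prevents distant samples from doing harm.
There is also no need to quote the Heine--Cantor theorem, since the inequality we need comes straight from the definition of compactness.

\section{Conclusion}

In this paper, we derived the finite-dimensional approximation theorem for weight functions from one inequality and the McShane--Whitney formula.
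The resulting maps are explicit, and the error is small at every point, including the points of the cloud, where a weighted filtration evaluates the weight.

\paragraph{Limitations and future work}
First, like the original theorem, ours allows an arbitrary continuous encoder and gives the decoder the coordinates of $x$.
It does not show that the isometry-invariant network of \citet{nishikawa}, which sees only distances, is universal.
Second, the number of grid points grows exponentially with $m$.
It would be useful to identify classes of weight functions for which far fewer samples suffice.

\appendix

\section{Proof of the theorem in Section~\ref{sec:main}}\label{sec:proof}

We first find one slope that works for all point clouds.

\begin{lemma}\label{lem:slope}
For every continuous $f\colon\mathcal X\times I\to\Real$ and every $\eta>0$, there is $L>0$ such that
\begin{equation}\label{eq:slope}
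    |f(X,x)-f(X,z)|<\eta+L\|x-z\|
\end{equation}
for all $(X,x,z)\in\mathcal X\times I\times I$.
\end{lemma}

\begin{proof}
The map $I^N\to\mathcal X$, $(p_1,\dots,p_N)\mapsto\{p_1,\dots,p_N\}$, is continuous, since moving each point by at most $r$ moves the set by at most $r$ in $d_H$.
Its image contains every nonempty cloud, since points may be repeated.
Hence $\mathcal X$ is compact, and so is $\mathcal X\times I\times I$.

For $L=1,2,\dots$, the triples satisfying \eqref{eq:slope} form an increasing sequence of open sets.
Every triple lies in one of them: any $L$ works if $x=z$, and a large $L$ works if $x\ne z$.
By compactness, one of these sets is the whole space.
\end{proof}

The two sides of \eqref{eq:slope} now give the two sides of the error bound.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\eta\coloneqq\sqrt\epsilon/4$ and take $L$ from Lemma~\ref{lem:slope}.
Choose a grid $z_1,\dots,z_K\in I$ such that every point of $I$ is within $\eta/L$ of some $z_k$, and define $\psi_1,\psi_2$ by \eqref{eq:maps}.
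The map $\psi_1$ is continuous because $f$ is, and $\psi_2$ is a minimum of finitely many continuous functions on $\Real^{K+m}$, hence continuous.

Let $X\in\mathcal X$ and $x\in I$.
By \eqref{eq:slope}, for every $k$,
\[
    f(X,x)-\eta\ <\ f(X,z_k)+L\|x-z_k\|\ <\ f(X,x)+\eta+2L\|x-z_k\|.
\]
Taking the minimum over $k$ and using $\min_k\|x-z_k\|\le\eta/L$, we obtain
\[
    f(X,x)-\eta\ <\ \psi_2(\psi_1(X),x)\ <\ f(X,x)+3\eta.
\]
Thus the supremum of the squared error is at most $9\eta^2=9\epsilon/16<\epsilon$.
Since $I$ has volume one, \eqref{eq:main} follows.
\end{proof}

\end{document}
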